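\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{problem}[lemma]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{example}[lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\dist}{\mathcal{P}}
\newcommand{\chow}{\mathcal{K}}
\newcommand{\CFR}{\mathrm{CFR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Exact Cost of Sharing a Fair Representation\\ Among Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

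\begin{document}
\maketitle

\begin{abstract}
A fair representation is released once and used for many prediction tasks, and every classifier built on it must satisfy Demographic Parity. For a single task, Agarwal and Deshpande showed that a randomized representation can be as accurate as the optimal fair classifier. In this paper, we find the worst-case accuracy loss when one representation has to serve $m$ tasks, with no restriction on the features or on the number of protected groups. For binary tasks and every even $m$, the loss is exactly $\frac12\bigl(1-\binom{m}{m/2}2^{-m}\bigr)$, and this guarantee can be met even if the tasks arrive online. For binary tasks with selection rate one half, we characterize the entire trade-off: losses $(1-a_1)/2,\dots,(1-a_m)/2$ can be guaranteed if and only if $a$ lies in the polytope of Chow parameters of Boolean functions. For arbitrary selection rates the same characterization holds up to a factor $1+\max_t a_t$. The tasks therefore share a budget on $\sum_t a_t^2$, whereas mixing single-task representations imposes a budget on $\sum_t a_t$. For tasks with $q$ classes, we use the Gaussian multi-bubble theorem to show that the loss is $1-1/q-(M_q+o(1))/\sqrt{qm}$, where $M_q$ is the expected maximum of $q$ independent standard Gaussians.
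\end{abstract}

\section{Introduction}

Data about individuals is rarely collected for one decision alone. The same records may be used to decide on a loan, an insurance policy and a job interview, by parties who cannot all be audited. Fair representation learning \cite{zemel,madras} offers a way to protect demographic groups in this situation. A data regulator transforms the records so that any classifier trained on the result is fair, and then hands the result to all data users. For Demographic Parity (DP), this means that the representation is independent of group membership.

Agarwal and Deshpande \cite{AD} asked how much accuracy this arrangement gives up. They defined the \emph{cost of fair representation} as the gap between the best classifier on the representation and the optimal fair classifier on the original data. For one binary task, they constructed a randomized representation whose cost is zero.

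With only one task, however, the regulator could simply publish the decisions of the optimal fair classifier. The reason to build a representation is to serve several tasks, and here a new difficulty appears. Decisions that are separately independent of group membership may together reveal it, so the regulator cannot publish them all. It can pick one of the $m$ tasks at random for each individual and publish only that decision. A task that has a perfect fair classifier is then left with an advantage of $1/(2m)$ over a coin toss.

We show that the regulator can always achieve an advantage of order $1/\sqrt m$, and we find the exact value. The obstacle is that the decisions may be correlated in a different way in each group, while the representation must have exactly the same distribution in all of them. Our results say that the simplest pattern of correlations is already the hardest: inside each group, all the tasks are the same up to a renaming of the labels.

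\paragraph{Roadmap of the paper}
Section~\ref{sec:results} lists our results, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:setup} defines the problems. Section~\ref{sec:chow} characterizes the trade-off between binary tasks. Section~\ref{sec:online} gives an online representation that is optimal for an even number of binary tasks. Section~\ref{sec:multi} treats multi-class tasks, and Section~\ref{sec:conclusion} describes what remains open.

\subsection{Our Results}\label{sec:results}

All our representations satisfy DP exactly, and our guarantees do not depend on the number of groups. Let $\eps_1,\dots,\eps_m$ be independent uniform signs, and put
\[
\lambda_m=\frac{\E|\eps_1+\dots+\eps_m|}{m}\sim\sqrt{\frac{2}{\pi m}} .
\]
\begin{itemize}
\item We characterize all the cost vectors that can be guaranteed for $m$ binary tasks whose optimal fair classifiers have selection rate $1/2$. They are described by the Chow polytope (Theorem~\ref{thm:chow}). For example, three such tasks can be served at cost $1/4$ each, which is already necessary for two. For arbitrary selection rates the description is correct up to a factor that tends to $1$ when no task is given a large share. The main tool is a sharp inequality for selecting one of several identically distributed random variables (Lemma~\ref{lem:select}).
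\item With no assumption on selection rates, the worst-case cost for an even number $m$ of binary tasks is exactly $(1-\lambda_m)/2$ (Theorem~\ref{thm:online}). For odd $m$ we determine it to within $O(m^{-3/2})$. The representation is explicit. It releases one bit per task and does not need to know the later tasks.
\item For every fixed number of classes, we determine the worst-case cost up to $o(m^{-1/2})$, including the sharp constant in the $m^{-1/2}$ term (Theorem~\ref{thm:multi}). Multi-class classification is one of the directions proposed in \cite{AD}.
\end{itemize}

\subsection{Related Work}\label{sec:related}

Zemel et al.~\cite{zemel} and Madras et al.~\cite{madras} put forward transfer across tasks as a goal of fair representation learning. McNamara et al.~\cite{mcnamara} bound the accuracy lost by using a representation. For a single task, optimal DP-fair predictors are known for regression \cite{chzhen} and multi-class classification \cite{xian}, and a representation of zero cost is given in \cite{AD}. He et al.~\cite{he} and Strack and Yang \cite{strack} study the most informative signals that are independent of a protected variable.

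On the negative side, Dwork and Ilvento \cite{dworkilvento} show that fairness is not preserved under composition. Lechner et al.~\cite{lechner} prove impossibility results for DP under distribution shift, and for equalized odds with two tasks. We keep the population fixed, so these do not apply. Ercan \cite{ercan} shows that a perfectly private release that is optimal for all decision problems exists only in degenerate cases. These works show that some loss is unavoidable. To our knowledge, its size as a function of the number of tasks was not known.

Our hard instance is essentially a random access code. The value $(1+\lambda_m)/2$ is the optimal success probability of a classical one-bit code with shared randomness, found by Ambainis et al.~\cite{ambainis}. The fairness constraint on this instance corresponds to the even-parity-obliviousness of Chailloux et al.~\cite{chailloux}. We claim no novelty for this direction. Our contribution is the matching guarantee on all other distributions. A signal of strength $1/\sqrt m$ per coordinate also appears in the locally private mechanisms of Duchi et al.~\cite{duchi}, but those bound the ratio of selection rates and do not give exact parity.

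The closest mathematical results concern the joint distributions with given marginals that are farthest from a product measure. Schrott \cite{schrott} solves this problem for real marginals and a Gaussian product, by comparing the transport value with Gaussian perimeters. Lemma~\ref{lem:gauss} is that argument with the isoperimetric inequality replaced by the multi-bubble theorem of Milman and Neeman \cite{MN}. Ansari \cite{ansari} solves the problem for two uniform marginals, by coupling one coordinate first and the other conditionally. The construction in Section~\ref{sec:online} can be seen as an $m$-step Boolean counterpart of that coupling. Theorem~\ref{thm:chow} needs an exact result on the discrete cube for every weighting of the coordinates, and uses a different method.

\section{Problem Formulation}\label{sec:setup}

\subsection{Setup}

An \emph{instance} with $m$ tasks and $q$ classes is a distribution $\dist$ of $(X,Z,Y_1,\dots,Y_m)$. Here $X$ is a feature vector in an arbitrary measurable space, $Z$ is the protected group, and $Y_t\in[q]$ is the label for task $t$. There may be any finite number of groups, each of positive probability. For binary tasks we write the labels as $\pm1$.

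A classifier $f$ is a randomized map from $(X,Z)$ to a label, and its loss on task $t$ is $\loss_t(f)=\Pr[f(X,Z)\ne Y_t]$. A representation $R$ is a randomized map from $(X,Z)$ to an arbitrary measurable space. We also write $R$ for its output.

\begin{definition}[Demographic Parity]
A classifier or a representation is \emph{fair} if its output is independent of $Z$.
\end{definition}

For a representation this is the same as requiring that $g\circ R$ be fair for every classifier $g$ over $R$. The fair classifiers form a weakly compact set on which $\loss_t$ is continuous, so every task has an optimal fair classifier. The \emph{selection rate} of a fair binary classifier is the probability that it outputs $+1$. A binary instance is \emph{balanced} if each task has an optimal fair classifier with selection rate $1/2$.

\subsection{Shared Fair Representation Problem}

\begin{definition}[Cost of Fair Representation \cite{AD}]
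The cost of a fair representation $R$ on task $t$ is
\[
\CFR_t(R)=\min_g\loss_t(g\circ R)-\min_{f\text{ fair}}\loss_t(f).
\]
\end{definition}

The first minimum is attained by the Bayes classifier over $R$, so it does not matter whether $g$ may be randomized. Randomization in $R$ does matter, even when each task has a perfect deterministic fair classifier.

\begin{example}
Take two groups $A$ and $D$ of equal size, and let $X$ be a uniform sign in each. Let $Y_1=X$. Let $Y_2=X$ in group $A$ and $Y_2=-X$ in group $D$. Each label is itself a fair classifier, but $Y_1Y_2$ reveals the group. A deterministic fair representation is either constant or matches the two points of $A$ with the two points of $D$. In both cases it is independent of one of the labels, and that task has cost $1/2$. The randomized representation $(T,Y_T)$, with $T$ uniform in $\{1,2\}$, is fair and has cost $1/4$ on both tasks.
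\end{example}

We say that $a\in[0,1]^m$ is \emph{guaranteed} for a family of binary instances if every instance in the family has a fair representation with
\[
\CFR_t(R)\le\frac{1-a_t}{2}\qquad\text{for all }t .
\]
Publishing the optimal fair decision for task $t$ with probability $a_t$ guarantees every $a$ with $\sum_ta_t\le1$.

\begin{problem}\label{prob:region}
Which vectors $a$ are guaranteed?
\end{problem}

\begin{problem}\label{prob:cost}
What is the worst-case cost $C(m,q)=\sup_{\dist}\,\inf_{R\text{ fair}}\,\max_t\CFR_t(R)$ over instances with $m$ tasks and $q$ classes?
\end{problem}

Our constructions start from optimal fair classifiers $f_1,\dots,f_m$. Let $F=(F_1,\dots,F_m)$ be the vector of their outputs, and let $\mu_z$ be the distribution of $F$ in group $z$. The distributions $\mu_z$ have the same one-dimensional marginals and are otherwise arbitrary.

\begin{observation}\label{obs:couple}
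For any fair $R$ and any $g$, we have $\CFR_t(R)\le\Pr[g(R)\ne F_t]$. Moreover, suppose that each $\mu_z$ is coupled with one common distribution $\nu$. Compute $F$, and draw $R$ from the coupling for group $Z$, conditioned on $F$. Then $R$ has distribution $\nu$ in every group, and so it is fair.
\end{observation}

All our lower bounds come from one instance. Identify $[q]$ with $\mathbb Z_q$. In the instance $\dist_{m,q}$, the group $Z$ is uniform on $\mathbb Z_q^m$, the feature $X$ is uniform on $\mathbb Z_q$ and independent of $Z$, and $Y_t=X+Z_t$. Each $Y_t$ is a fair classifier of zero loss. In particular, $\dist_{m,2}$ is balanced.

\begin{proposition}\label{prop:hard}
Let $R$ be a fair representation for $\dist_{m,q}$. There is a uniformly distributed $D\in\mathbb Z_q^m$, jointly distributed with $X$, such that $\CFR_t(R)=\Pr[D_t\ne X]$ for all $t$. Consequently,
\begin{equation}\label{eq:lower}
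C(m,q)\ \ge\ 1-\frac1m\,\E\max_{j\in\mathbb Z_q}\#\{t:D_t=j\}.
\end{equation}
\end{proposition}
\begin{proof}
Let $g_t$ be the Bayes classifier over $R$ for task $t$, and put $D_t=g_t(R)-Z_t$. Since $Z$ is uniform and independent of $R$, the vector $D$ is uniform. Also $g_t(R)=Y_t$ exactly when $D_t=X$. The number of tasks answered correctly is therefore at most the maximum in \eqref{eq:lower}, and the largest cost is at least the average cost.
\end{proof}

For $q=2$, the right side of \eqref{eq:lower} is $(1-\lambda_m)/2$.

\section{Characterizing the Optimal Trade-off Between Binary Tasks}\label{sec:chow}

Throughout this section, $\eps$ is uniform on $\{\pm1\}^m$.

\begin{definition}[Chow Polytope \cite{chow,gnr}]
$\chow_m$ is the set of vectors $\bigl(\E[h(\eps)\eps_t]\bigr)_{t\le m}$, where $h$ ranges over the functions from $\{\pm1\}^m$ to $[-1,1]$.
\end{definition}

Choosing $h(\eps)=\operatorname{sign}\ip v\eps$ shows that
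\[
\max_{a\in\chow_m}\ip va=N(v),\qquad\text{where } N(v)=\E|\ip v\eps| .
\]
Both $\chow_m$ and $N$ are convex and invariant under sign changes of the coordinates. Hence shrinking the absolute values of the coordinates keeps a vector in $\chow_m$ and does not increase $N$. The sharp Khintchine inequality $\|v\|_2/\sqrt2\le N(v)\le\|v\|_2$ \cite{szarek} gives
\[
\sum_ta_t^2\le\tfrac12\quad\Longrightarrow\quad a\in\chow_m\quad\Longrightarrow\quad\sum_ta_t^2\le1 .
\]
The majority function shows that $(\lambda_m,\dots,\lambda_m)\in\chow_m$. The following theorem is our answer to Problem~\ref{prob:region}.

\begin{thm}\label{thm:chow}
Let $a\in[0,1]^m$.
\begin{enumerate}
\item[(a)] The vector $a$ is guaranteed for balanced instances if and only if $a\in\chow_m$.
\item[(b)] If $a$ is guaranteed for all binary instances, then $a\in\chow_m$. If $a\in\chow_m$, then $a/(1+\max_ta_t)$ is guaranteed for all binary instances.
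\end{enumerate}
\end{thm}

The proof has three steps. Lemma~\ref{lem:pointwise} is a deterministic inequality. Its expectation gives the selection inequality of Lemma~\ref{lem:select}. That in turn supplies the couplings for Observation~\ref{obs:couple}, in Proposition~\ref{prop:couple}.

\begin{lemma}\label{lem:pointwise}
Let $p_1,\dots,p_k>0$ sum to $1$, let $\psi\in\R^k$, and put $\varphi(w)=\max_i(w_i-\psi_i)$. There are functions $\Phi_i:[0,\infty)\to\R$ such that $\sum_ip_i\Phi_i(u)=u$ for all $u\ge0$, and such that for all $w\in\R^k$,
\begin{equation}\label{eq:pointwise}
\sum_ip_i\Phi_i(|w_i|)\ \le\ \frac{\varphi(w)+\varphi(-w)}2+\sum_ip_i\psi_i+\Bigl|\sum_ip_iw_i\Bigr| .
\end{equation}
\end{lemma}
\begin{proof}
For $s>0$, let $\theta(s)$ be the unique number with $\sum_ip_i(\theta(s)-\psi_i)_+=s$. Define
\[
\omega_i(s)=\frac{(\theta(s)-\psi_i)_+}{s},\qquad \Phi_i(u)=\int_0^u\omega_i(s)\,ds .
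\]
We have $\omega_i\ge0$ and $\sum_ip_i\omega_i=1$, so $\sum_ip_i\Phi_i(u)=u$.

Fix $w$, and put
\[
e=\frac{\varphi(w)+\varphi(-w)}2,\qquad c=\frac{\varphi(w)-\varphi(-w)}2,\qquad r_i=e+\psi_i,\qquad \bar r=\sum_ip_ir_i .
\]
The definition of $\varphi$ gives $|w_i-c|\le r_i$. The right side of \eqref{eq:pointwise} is $\bar r+|\sum_ip_iw_i|$. If $\bar r=c=0$, then $w=0$ and there is nothing to prove. Multiplying $w$ and $\psi$ by the same positive number multiplies both sides of \eqref{eq:pointwise} by that number. So we may assume that
\begin{equation}\label{eq:normal}
\max(\bar r,|c|)=1 .
\end{equation}

Let $\tau(s)=\theta(s)+e$ and $\tau=\tau(1)$. Then $\sum_ip_i(\tau(s)-r_i)_+=s$. Dropping the positive parts gives $\tau(s)\le s+\bar r\le s+1$, and in particular $\tau\le2$. For $s\le1$ we have $(s\tau-r_i)_+\le s(\tau-r_i)_+$, because $r_i\ge0$. Averaging this over $i$ gives $s\tau\le\tau(s)$. Therefore
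\begin{equation}\label{eq:omega}
\omega_i(s)\le\frac{(s+1-r_i)_+}{s}\quad\text{for all }s>0,\qquad
\omega_i(s)\ge(s\tau-r_i)_+\quad\text{for }0<s\le1 .
\end{equation}

We claim that for every $i$,
\begin{equation}\label{eq:atom}
\Phi_i(|w_i|)-\Phi_i(1)\ \le\ r_i-1+cw_i+(1-|c|)\bigl(2-\max(r_i,\tau)\bigr).
\end{equation}
This implies the lemma. Indeed, $\sum_ip_i\Phi_i(1)=1$, and
\[
\sum_ip_i\max(r_i,\tau)=\bar r+\sum_ip_i(\tau-r_i)_+=\bar r+1 .
\]
So the last term of \eqref{eq:atom} averages to $(1-|c|)(1-\bar r)$, which is zero by \eqref{eq:normal}. The average of \eqref{eq:atom} thus reads $\sum_ip_i\Phi_i(|w_i|)\le\bar r+c\sum_ip_iw_i$, and $|c|\le1$.

To prove \eqref{eq:atom}, fix $i$ and write $r=r_i$, $\omega=\omega_i$ and $u=|w_i|$. Let $y=c$ if $w_i\ge0$, and $y=-c$ otherwise. Then $|y|=|c|$, $yu=cw_i$ and $|u-y|\le r$. From $u(u-y)\le ur$ and $y(y-u)\le|y|r$ we get
\begin{equation}\label{eq:ell}
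\ell^2-r\ell\le yu\qquad\text{for }\ell=u\text{ and for }\ell=|y| .
\end{equation}
The left side of \eqref{eq:atom} is $\int_1^u\omega$. There are three cases.

\emph{Case 1: $r\le2$ and $u\ge1$.} For $s\ge1$, \eqref{eq:omega} gives $\omega(s)\le s+1-r\le2s-r$. By \eqref{eq:ell},
\[
\int_1^u\omega\le r-1+u^2-ru\le r-1+yu .
\]
The last term of \eqref{eq:atom} is nonnegative, so \eqref{eq:atom} holds.

\emph{Case 2: $r\le2$ and $u<1$.} Put $d=2-\max(r,\tau)\ge0$ and $\ell=\max(u,|y|)\le1$. For $s\le1$, \eqref{eq:omega} gives $\omega(s)\ge s\max(r,\tau)-r\ge2s-r-d$. Using $\omega\ge0$ and \eqref{eq:ell},
\[
\int_1^u\omega\le-\int_\ell^1\omega\le r-1+\ell^2-r\ell+d(1-\ell)\le r-1+yu+d(1-|y|).
\]

\emph{Case 3: $r>2$.} The right side of \eqref{eq:atom} equals $B=1+yu+|y|(r-2)$. By \eqref{eq:ell} with $\ell=|y|$, we have $B\ge(1-|y|)^2$. By \eqref{eq:omega}, $\omega$ vanishes on $(0,r-1]$, and $\omega(s)\le\min(1,s+1-r)$ for $s>r-1$. If $u\le r-1$, the integral is zero and we are done. Otherwise $1<r-1<u\le r+y$. If $y\ge0$, the integral is at most $1+y\le1+yu\le B$. If $y<0$, it is at most $(1+y)^2/2\le B$.
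\end{proof}

The functions $\Phi_i$ do not depend on $w$. This lets us average \eqref{eq:pointwise} over a random $w$.

\begin{lemma}[Selection Inequality]\label{lem:select}
Let $p_1,\dots,p_k>0$ sum to $1$. Let $W\in\R^k$ be a random vector that takes finitely many values and has the same distribution as $-W$. Suppose that $|W_1|,\dots,|W_k|$ are identically distributed. Then there is a random index $I$ with distribution $p$, jointly distributed with $W$, such that
\[
\E[W_I]\ \ge\ \E|W_1|-\E\Bigl|\sum_ip_iW_i\Bigr| .
\]
\end{lemma}
\begin{proof}
By linear programming duality for the transportation problem,
\[
\max_{I\sim p}\E[W_I]=\min_{\psi\in\R^k}\Bigl(\E\max_i(W_i-\psi_i)+\sum_ip_i\psi_i\Bigr).
\]
Apply Lemma~\ref{lem:pointwise} with a minimizing $\psi$, and take expectations in \eqref{eq:pointwise} with $w=W$. As the $|W_i|$ are identically distributed, the left side becomes $\E\sum_ip_i\Phi_i(|W_1|)=\E|W_1|$. As $W$ is symmetric, the right side becomes $\max_{I\sim p}\E[W_I]+\E|\sum_ip_iW_i|$.
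\end{proof}

\begin{proposition}\label{prop:couple}
Let $F$ be a random vector in $\{\pm1\}^m$ with $|\E F_t|\le\beta\le1$ for all $t$, and let $a\in\chow_m$. There is a coupling of $F$ with $\eps$ such that $\E[F_t\eps_t]\ge(1-\beta)a_t$ for all $t$.
\end{proposition}
\begin{proof}
The vectors $(\E[F_t\eps_t])_{t\le m}$ that arise from couplings form a polytope. Suppose that it is disjoint from $(1-\beta)a+\R_{\ge0}^m$. A separating hyperplane then gives $v\in\R^m_{\ge0}$ such that
\begin{equation}\label{eq:separate}
\sum_tv_t\E[F_t\eps_t]<(1-\beta)\ip va\qquad\text{for every coupling.}
\end{equation}
For $x$ in the support of $F$, put $p_x=\Pr[F=x]$ and $W_x=\sum_tv_tx_t\eps_t$. The vector $W$ is symmetric, and every $W_x$ has the distribution of $\ip v\eps$. Furthermore,
\[
\E\Bigl|\sum_xp_xW_x\Bigr|=N\bigl((v_t\E F_t)_{t\le m}\bigr)\le\beta N(v).
\]
Take the index $I$ given by Lemma~\ref{lem:select}, and draw it conditionally on $W$. It has the distribution of $F$, so $(I,\eps)$ is a coupling. It satisfies $\sum_tv_t\E[I_t\eps_t]=\E[W_I]\ge(1-\beta)N(v)\ge(1-\beta)\ip va$, which contradicts \eqref{eq:separate}.
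\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chow}]
Suppose that $a$ is guaranteed for the balanced instance $\dist_{m,2}$, by a representation $R$. Write Proposition~\ref{prop:hard} with signs, and put $h(D)=\E[X\mid D]$. Then
\[
0\le a_t\le1-2\,\CFR_t(R)=\E[XD_t]=\E[h(D)D_t].
\]
Since $D$ is uniform, the vector on the right lies in $\chow_m$, and hence so does $a$. This proves necessity in both parts.

Now let $a\in\chow_m$. On a balanced instance, choose the $f_t$ with selection rate $1/2$, and apply Proposition~\ref{prop:couple} with $\beta=0$ to each $\mu_z$. Observation~\ref{obs:couple} gives a fair $R\in\{\pm1\}^m$ with $\CFR_t(R)\le\Pr[R_t\ne F_t]\le(1-a_t)/2$. This proves (a).

On an arbitrary binary instance, put $\alpha=\max_ta_t$ and $\beta=\alpha/(1+\alpha)$. If $|\E F_t|>\beta$, then a constant classifier has correlation at least $\beta\ge a_t/(1+\alpha)$ with $F_t$. Such a task meets its bound on every fair representation, and we replace its $F_t$ by an independent uniform sign. Proposition~\ref{prop:couple} now applies in every group. It gives each remaining task correlation at least $(1-\beta)a_t=a_t/(1+\alpha)$. This proves (b).
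\end{proof}

\begin{remark}
The instance $\dist_{m,2}$ has $2^m$ groups, but fewer than $2m$ groups already force $\sum_ta_t^2\le1$. Take $m$ columns of a Hadamard matrix of order less than $2m$, let $Z$ be a uniformly random row, and let $Y_t=XZ_t$. For a fair $R$, the variables $D_t=g_t(R)Z_t$ are orthonormal. Bessel's inequality then gives $\sum_t(\E[XD_t])^2\le1$.
\end{remark}

\section{Optimal Fair Representation for Tasks Arriving Online}\label{sec:online}

When all tasks have the same priority and $m$ is even, the factor lost in Theorem~\ref{thm:chow}(b) can be removed. This settles Problem~\ref{prob:cost} for an even number of binary tasks.

\begin{thm}\label{thm:online}
For every even $m$,
\[
C(m,2)=\frac{1-\lambda_m}2=\frac12\Bigl(1-\binom m{m/2}2^{-m}\Bigr).
\]
For every odd $m$, we have $(1-\lambda_m)/2\le C(m,2)\le(1-\lambda_{m+1})/2$, where $\lambda_{m+1}=\frac m{m+1}\lambda_m$. The upper bounds are achieved by a representation $R\in\{\pm1\}^m$ whose $t$-th bit is chosen without knowledge of tasks $t+1,\dots,m$.
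\end{thm}

Each released bit uses up some of the room that is left for later tasks. We keep track of this with the following function.

\begin{definition}[Potential]
Let $\eps$ be uniform on $\{\pm1\}^r$, and let $\bar\eps$ be the average of its coordinates. For $p\in[0,1]$, put
\[
\delta_r(p)=\max\bigl\{\E[A(\eps)\bar\eps]\ :\ A:\{\pm1\}^r\to[0,1],\ \E[A(\eps)]=p\bigr\}.
\]
\end{definition}

The maximum is attained by a randomized threshold on $\bar\eps$, which is a symmetric function of the coordinates. The function $\delta_r$ is concave, vanishes at $0$ and $1$, and equals $\lambda_r/2$ at $1/2$. Since $\lambda_r\ge1/\sqrt{2r}$ by Khintchine's inequality,
\begin{equation}\label{eq:deltalow}
\delta_r(p)\ge\frac{\min(p,1-p)}{\sqrt{2r}} .
\end{equation}
We first prove a one-step inequality for the potential. It drives the construction in Proposition~\ref{prop:online}, from which the theorem follows.

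\begin{lemma}\label{lem:step}
If $r\ge2$ and $|d|\le\delta_r(p)$, then $\frac12\delta_{r-1}(p+d)+\frac12\delta_{r-1}(p-d)\ge\delta_r(p)$.
\end{lemma}
\begin{proof}
Let $A$ be a symmetric maximizer for $\delta_r(p)$, so that $\E[A\eps_j]=\delta_r(p)$ for every $j$. The restrictions of $A$ to $\eps_1=\pm1$ have means $p\pm\delta_r(p)$. Conditioning on $\eps_1$ gives
\[
\delta_r(p)=\E\Bigl[A\cdot\frac{\eps_2+\dots+\eps_r}{r-1}\Bigr]\le\tfrac12\delta_{r-1}\bigl(p+\delta_r(p)\bigr)+\tfrac12\delta_{r-1}\bigl(p-\delta_r(p)\bigr).
\]
By concavity, $\delta_{r-1}(p+d)+\delta_{r-1}(p-d)$ is nonincreasing in $|d|$.
\end{proof}

\begin{proposition}\label{prop:online}
Let $F_1,\dots,F_m$ be the outputs of any fair binary classifiers, with selection rates $\pi_1,\dots,\pi_m$. There is an online representation $R$, uniform on $\{\pm1\}^m$ in every group, with $\E[R_tF_t]\ge2\delta_m(\pi_t)$ for all $t$.
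\end{proposition}
\begin{proof}
Let $H_t=(Z,R_1,\dots,R_{t-1})$. For $s\ge t$, put $p_{s,t}=\Pr[F_s=1\mid H_t]$, and note that $p_{s,1}=\pi_s$.

In round $t$, let $r=m-t+1$ and $p=p_{t,t}$, and let $A$ be a symmetric maximizer for $\delta_r(p)$. With fresh randomness, draw $\eta\in\{\pm1\}^r$ with probabilities
\[
2^{-r}\,\frac{A(\eta)}{p}\quad\text{if }F_t=1,\qquad\qquad 2^{-r}\,\frac{1-A(\eta)}{1-p}\quad\text{if }F_t=-1 .
\]
Release $R_t=\eta_1$ and discard the other coordinates. This rule involves only the first $t$ classifiers.

Given $H_t$, the vector $\eta$ is uniform. Hence $R_t$ is uniform given $H_t$, and $R$ is uniform given $Z$.

Given $H_t$ and $F$, the coordinates of $\eta$ are exchangeable. So for $s\ge t$,
\[
d_{s,t}:=\E\bigl[R_t\one\{F_s=1\}\mid H_t\bigr]=\E\bigl[\bar\eta\cdot\Pr[F_s=1\mid H_t,\eta]\ \big|\ H_t\bigr].
\]
As a function of $\eta$, the inner probability takes values in $[0,1]$ and has mean $p_{s,t}$. Applying the definition of $\delta_r$ to this function and to its reflection under $\eta\mapsto-\eta$ gives $|d_{s,t}|\le\delta_r(p_{s,t})$. For $s=t$ the function is $A$, so $d_{t,t}=\delta_r(p_{t,t})$.

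For $s>t$, Bayes' rule gives $p_{s,t+1}=p_{s,t}+R_td_{s,t}$. By Lemma~\ref{lem:step},
\[
\E\bigl[\delta_{m-t}(p_{s,t+1})\mid H_t\bigr]\ge\delta_{m-t+1}(p_{s,t}).
\]
Chaining these inequalities for $t=1,\dots,s-1$, and using $\E R_s=0$, we obtain
\[
\E[R_sF_s]=2\E[d_{s,s}]=2\E\bigl[\delta_{m-s+1}(p_{s,s})\bigr]\ge2\delta_m(\pi_s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The lower bounds are \eqref{eq:lower}. Let $m$ be even. The formula for the mean absolute deviation of a binomial gives $\lambda_m=\binom m{m/2}2^{-m}=\Pr[\bar\eps=0]$. Let $A$ equal $1$ on $\{\bar\eps>0\}$, equal $0$ on $\{\bar\eps<0\}$, and be constant on $\{\bar\eps=0\}$. Varying this constant shows that
\[
2\delta_m(p)\ge\lambda_m\qquad\text{whenever }|2p-1|\le\lambda_m .
\]
Apply Proposition~\ref{prop:online} to optimal fair classifiers. If $|2\pi_t-1|\le\lambda_m$, then $R_t$ disagrees with $F_t$ with probability at most $(1-\lambda_m)/2$. Otherwise the same is true of a constant classifier. Observation~\ref{obs:couple} gives the upper bound. For odd $m$, append a dummy task.
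\end{proof}

\section{Optimal Fair Representation for Multi-Class Tasks}\label{sec:multi}

We turn to Problem~\ref{prob:cost} for $q$ classes. Let $M_q$ be the expected maximum of $q$ independent standard Gaussians. In this section $q$ is fixed, and every $o(\cdot)$ term depends only on $m$ and $q$.

\begin{thm}\label{thm:multi}
For every $q\ge2$, as $m\to\infty$,
\[
C(m,q)=1-\frac1q-\frac{M_q+o(1)}{\sqrt{qm}} .
\]
\end{thm}

We need some notation. Let $E=\{y\in\R^q:\sum_jy_j=0\}$, and let $u_j$ be the projection of the $j$-th unit vector onto $E$. Then
\[
\ip{u_i}{u_j}=\one\{i=j\}-\tfrac1q,\qquad \|u_i-u_j\|=\sqrt2\quad(i\ne j).
\]
Let $\xi$ be uniform on $[q]^m$, and put $V=(\sqrt q\,u_{\xi_t})_{t\le m}\in E^m$. Let $G$ be a standard Gaussian vector in $E^m$. Both $V$ and $G$ have independent blocks with mean zero and identity covariance on $E$.

Given weights $v\in\R_{\ge0}^m$, put $U_x=(v_tu_{x_t})_{t\le m}$ for $x\in[q]^m$. For a distribution $\mu$ on $[q]^m$ and for $S\in\{V,G\}$, let $T(\mu,S)$ be the maximum of $\E\ip{U_F}S$ over couplings of $F\sim\mu$ with $S$. Mixing couplings shows that $T$ is concave in $\mu$. Kantorovich duality \cite{villani} gives
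\begin{equation}\label{eq:dual}
T(\mu,S)=\min_\psi\Bigl(\E\max_{x\in\operatorname{supp}\mu}\bigl(\ip{U_x}S-\psi_x\bigr)+\sum_x\mu(x)\psi_x\Bigr).
\end{equation}
The relevance of $T$ is that, under any coupling,
\begin{equation}\label{eq:meaning}
\E\ip{U_F}V=\sqrt q\,\sum_tv_t\Bigl(\Pr[\xi_t=F_t]-\frac1q\Bigr).
\end{equation}

For a distribution $p$ on $[q]$ with full support, let $J(p)$ be $T(p,G)$ in the case $m=1$ and $v_1=1$. Put $J(p)=0$ for all other $p$. The independent coupling shows that $J\ge0$. The function $J$ is concave, and hence continuous, on the interior of the simplex. At the uniform distribution it equals $M_q$, because the index maximizing $\ip{u_j}G$ is uniform.

The \emph{Gaussian area} of a hypersurface in $\R^n$ is the integral of the standard Gaussian density over it. The \emph{Gaussian perimeter} of a partition is the total Gaussian area of the interfaces between different parts, each counted once. We use the following result only for parts that are finite unions of polyhedra.

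\begin{quote}
\textbf{Gaussian multi-bubble theorem} (Milman and Neeman \cite{MN}).
\emph{Let $2\le q\le n+1$. Among all partitions of $\R^n$ into $q$ parts of prescribed positive Gaussian measures, a partition into the Voronoi cells of $q$ equidistant points has the least Gaussian perimeter.}
\end{quote}

We first bound $T(\mu,G)$ in Lemma~\ref{lem:gauss}. We then transfer the bound to $T(\mu,V)$ in Lemma~\ref{lem:invariance}, provided that no weight is large. Large weights are handled by Proposition~\ref{prop:online}.

\begin{lemma}\label{lem:gauss}
If $\mu$ has marginals $p_1,\dots,p_m$, then $T(\mu,G)\ge\frac1{\sqrt m}\sum_tv_tJ(p_t)$.
\end{lemma}
\begin{proof}
By continuity we may assume that all $v_t>0$, so that the points $U_x$ are distinct. Let $\psi$ minimize \eqref{eq:dual}. For $x$ in the support of $\mu$, let $C_x\subseteq E^m$ be the polyhedron on which $\ip{U_x}y-\psi_x$ is the largest term. The first-order condition for $\psi$ says that $\Pr[G\in C_x]=\mu(x)$. Hence
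\[
T(\mu,G)=\sum_x\bigl\langle U_x,\ \E[G\one\{G\in C_x\}]\bigr\rangle .
\]
Let $A_{xx'}$ be the Gaussian area of $C_x\cap C_{x'}$. On this facet, the inward unit normal of $C_x$ is $(U_x-U_{x'})/\|U_x-U_{x'}\|$. The Gaussian density $\rho$ satisfies $\nabla\rho(y)=-y\rho(y)$, so the divergence theorem gives
\[
\E[G\one\{G\in C_x\}]=\sum_{x'\ne x}A_{xx'}\frac{U_x-U_{x'}}{\|U_x-U_{x'}\|}.
\]
Grouping the terms into unordered pairs, we get
\begin{equation}\label{eq:walls}
T(\mu,G)=\sum_{\{x,x'\}}A_{xx'}\|U_x-U_{x'}\| .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\|U_x-U_{x'}\|=\Bigl(2\sum_tv_t^2\one\{x_t\ne x'_t\}\Bigr)^{1/2}\ge\sqrt{\frac2m}\,\sum_tv_t\one\{x_t\ne x'_t\}.
\]
Thus $T(\mu,G)\ge\sqrt{2/m}\sum_tv_tP_t$, where $P_t$ is the sum of $A_{xx'}$ over pairs with $x_t\ne x'_t$. This $P_t$ is the Gaussian perimeter of the partition obtained by merging the cells $C_x$ according to the value of $x_t$. Its parts have measures $p_t$.

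It remains to show that $P_t\ge J(p_t)/\sqrt2$ when $p_t$ has full support. Apply the construction above to the single task with distribution $p_t$ and weight $1$. Subtracting a constant from its $\psi$, we may assume $\psi\in E$. The cells are then the Voronoi cells of the equidistant points $\psi+u_j$. They have measures $p_t$, and by \eqref{eq:walls} their perimeter is $J(p_t)/\sqrt2$. Taking the product of each cell with $E^{m-1}$ preserves all three properties. The multi-bubble theorem now gives the required bound on $P_t$.
\end{proof}

Put $\gamma=M_q/\sqrt{qm}$ and $k=\lceil m^{0.9}\rceil$.

\begin{lemma}\label{lem:invariance}
Suppose that each marginal of $\mu$ gives every class probability at most $1/q+\gamma$. Suppose also that $\sum_tv_t\le1$ and $\max_tv_t\le1/k$. Then
\[
T(\mu,V)\ge\frac{M_q\sum_tv_t-o(1)}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Let $\hat\mu$ be the empirical distribution of $m$ independent samples from $\mu$. By concavity, $T(\mu,V)\ge\E\,T(\hat\mu,V)$.

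Fix $\hat\mu$ and $\psi$. We compare $V$ with $G$ in \eqref{eq:dual} by Lindeberg's method with a smoothed maximum, as in \cite{chatterjee}. For $\beta>0$, put
\[
\varphi_\beta(y)=\frac1\beta\log\sum_{x\in\operatorname{supp}\hat\mu}\exp\bigl(\beta(\ip{U_x}y-\psi_x)\bigr).
\]
The sum has at most $m$ terms, so $\varphi_\beta$ exceeds the maximum in \eqref{eq:dual} by an amount between $0$ and $(\log m)/\beta$. Consider the third derivative of $\varphi_\beta$ in a direction $h\in E$ lying in block $t$. It equals $\beta^2$ times the third central moment of $v_t\ip{u_{x_t}}h$ under some distribution of $x$. Its absolute value is therefore at most $8\beta^2v_t^3\|h\|^3$.

Replace the blocks of $V$ by those of $G$ one at a time, and expand to second order in the block being replaced. The first two moments agree, so for a constant $c_q$,
\[
|\E\varphi_\beta(V)-\E\varphi_\beta(G)|\le c_q\beta^2\sum_tv_t^3\le c_q\beta^2k^{-2}.
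\]
Take $\beta=k^{2/3}$. The bounds hold for every $\psi$, so \eqref{eq:dual} gives
\[
T(\hat\mu,V)\ge T(\hat\mu,G)-(c_q+\log m)\,k^{-2/3}.
\]
The error term is $o(m^{-1/2})$, since $k^{2/3}\ge m^{0.6}$.

By Lemma~\ref{lem:gauss}, $T(\hat\mu,G)\ge m^{-1/2}\sum_tv_tJ(\hat p_t)$, where $\hat p_t$ are the marginals of $\hat\mu$. The expected distance of $\hat p_t$ from the uniform distribution is $O(m^{-1/2})$, uniformly in $t$ and $\mu$. As $J$ is nonnegative and is continuous at the uniform distribution, $\E J(\hat p_t)\ge M_q-o(1)$. Taking expectations over $\hat\mu$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For the lower bound, let $n_j=\#\{t:D_t=j\}$ in \eqref{eq:lower}. By the central limit theorem, $\sqrt{q/m}\,(n_j-m/q)_{j\le q}$ converges to a standard Gaussian vector in $E$. Its second moments are bounded, so the expectation of its largest coordinate converges to $M_q$. Hence $C(m,q)\ge1-1/q-(1+o(1))\gamma$.

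For the upper bound, let $m$ be large and fix an instance. If some class has probability more than $1/q+\gamma$ under $F_t$, then a constant classifier gives task $t$ cost at most $1-1/q-\gamma$. We replace every such $F_t$ by an independent uniform label. All marginals now satisfy the hypothesis of Lemma~\ref{lem:invariance}.

Consider the fair representations $R\in[q]^m$ that are generated from $(F,Z)$. Their vectors of advantages $s_t=\Pr[R_t=F_t]-1/q$ form a polytope. By Observation~\ref{obs:couple}, we need a point of this polytope with $\min_ts_t\ge(1-o(1))\gamma$. By the minimax theorem, it suffices to find, for each probability vector $v$, a point with $\ip vs\ge(1-o(1))\gamma$. Let $B$ be a set of $k$ tasks of largest weight, and put $\kappa=4q\sqrt{2k}\,\gamma=o(1)$.

\emph{Case 1: $\sum_{t\in B}v_t\ge\kappa$.} For $t\in B$, let $j_t$ be the most likely value of $F_t$, and let $\pi_t\in[1/q,1/q+\gamma]$ be its probability. Apply Proposition~\ref{prop:online} to the $k$ fair binary classifiers that test whether $F_t=j_t$, and call the resulting bits $R'_t$. By \eqref{eq:deltalow},
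\[
d_t:=\E\bigl[R'_t\one\{F_t=j_t\}\bigr]\ge\delta_k(\pi_t)\ge\frac1{2q\sqrt{2k}} .
\]
Let $R_t=j_t$ if $R'_t=1$, and otherwise let $R_t$ be uniform among the other classes. Since $\pi_t\ge1/q$,
\[
\Pr[R_t=F_t]=\frac{\pi_t+d_t}2+\frac{1-\pi_t+d_t}{2(q-1)}\ge\frac1q+\frac{d_t}2 .
\]
For $t\notin B$, let $R_t$ be an independent uniform label, so that $s_t=0$. Then $R$ is fair, and $\ip vs\ge\kappa/(4q\sqrt{2k})=\gamma$.

\emph{Case 2: $\sum_{t\in B}v_t<\kappa$.} Set the weights in $B$ to zero. The remaining weights are at most $1/k$ and sum to more than $1-\kappa$. In each group, couple $\mu_z$ with $\xi$ so as to attain $T(\mu_z,V)$ for these weights. Let $R_t=\xi_t$ for $t\notin B$, and let $R_t$ be an independent uniform label for $t\in B$. Then $R$ is uniform in every group. By Lemma~\ref{lem:invariance} and \eqref{eq:meaning}, $\ip vs\ge(1-\kappa-o(1))\gamma$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

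Randomization makes a fair representation free for one task. We have found what it costs for many: exactly for an even number of binary tasks, as a complete trade-off for balanced binary tasks, and with the sharp asymptotic constant for any fixed number of classes. In each case the instance $\dist_{m,q}$ is extremal. A regulator can promise every task an advantage of order $1/\sqrt m$ in reproducing its optimal fair decisions, however many groups there are, and in the worst case it can promise no more.

Two gaps remain. We expect the factor $1+\max_ta_t$ in Theorem~\ref{thm:chow}(b) to be unnecessary, but we have not proved this. It would give $C(m,2)=(1-\lambda_m)/2$ for odd $m$ as well. We also do not know whether \eqref{eq:lower} is an equality for all $m$ when $q\ge3$. Finally, like \cite{AD}, we assume that the regulator knows the distribution. It would be useful to know how many samples are needed to approximate these representations.

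\end{document}
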